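# On the Convergence Time of Exact and Approximate Fisher Scoring Flows for Binomial and Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Fisher scoring replaces the information matrix of a finite mixture by the complete data information matrix. At a fixed parameter with distinct components, the two matrices agree in the limit of large cluster size $m$. We show that the resulting ascent methods can nevertheless differ exponentially in running time. We consider the population likelihood of a mixture of binomials with $m$ trials, or of univariate normals with variance $1/m$. The number of components is fixed, the natural parameters lie in a fixed compact interval, and scoring is run in continuous time. For almost every true mixture, exact Fisher scoring converges to it from every initial value in time polynomial in $m$, without surplus components or restarts. For every true mixture with at least three components, approximate scoring and EM with the correct number of components need time exponential in $m$, from an open set of initial values that does not depend on $m$. The upper bound follows from a new estimate for the set of likelihood values at which the score is small.

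**Keywords:** Finite mixture; Fisher scoring; Natural gradient; EM algorithm; Total positivity.

## 1 Introduction

Raim, Liu, Neerchal and Morel (2014) study two ways to maximize the likelihood of a finite mixture of multinomials. Fisher scoring multiplies the score by the inverse Fisher information matrix (FIM). The approximate Fisher scoring algorithm (AFSA) of Morel and Nagaraj (1993) uses the complete data FIM instead, which makes it a close relative of EM (Dempster et al., 1977; Titterington, 1984). At a fixed parameter with distinct components, the difference between the two matrices vanishes as the cluster size $m$ grows (Raim et al., 2014, 2017). On the evidence of simulations, Raim et al. advise using AFSA far from a solution and the exact FIM near it. This leaves open what the approximation costs over a whole run from an arbitrary start.

We answer this question for binomial and univariate normal location mixtures, with a fixed number of components and natural parameters in a fixed compact interval. We use the population likelihood and let the scoring step size tend to zero. For almost every true mixture, exact scoring then converges from **every** initial value in time **polynomial** in $m$ (Corollary 3.3). With three or more components, AFSA and EM can need **exponential** time, whatever the true mixture (Theorem 4.1). In this setting the approximation has its largest cost for large clusters and far from the solution.

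Global convergence of EM is known for certain two-component normal mixtures (Xu et al., 2016; Daskalakis et al., 2017). With three or more components and fixed equal weights, the population likelihood can have bad local maxima (Jin et al., 2016). Zhou et al. (2025) obtain polynomial time for a version of gradient EM on multivariate normal mixtures. They require separated means, a random start, and at least order $s\log s$ fitted components for $s$ true ones. Wang et al. (2026) obtain local linear rates for overparameterized fits.

The closest qualitative result is arXiv:2612.34252, which establishes global convergence of population EM for univariate normal mixtures with free weights. Theorem 4.1 shows that no polynomial time bound can accompany such a result. The idea that the natural gradient (Amari, 1998), which is the scoring direction, shortens the plateaus caused by singularities has been supported by local analyses and experiments (Amari et al., 2006). We know of no earlier polynomial bound for a likelihood ascent with any given number of components, no surplus, and an arbitrary start. Moment methods estimate these mixtures by other means (Blischke, 1964; Wu and Yang, 2020).

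Our proof does not follow individual trajectories. It shows that, for a typical true mixture, the likelihood values at which the score has length at most $\varepsilon$ occupy a set of measure about $\varepsilon^2$, even when $\varepsilon$ is exponentially small. Near-critical values were studied by Yomdin (1983), the control of gradient flows through level sets is developed in Kurdyka (1998), and averaging over the instance is in the spirit of Spielman and Teng (2004). We also use total positivity (Karlin, 1968; for mixtures, Lindsay and Roeder, 1993) and squared polynomials as test functions, as in Wu and Yang (2020). The main task is to keep every constant polynomial in $m$ while weights vanish and components collide.

Section 2 states the estimate on near-critical values. Section 3 applies it to Fisher scoring, Section 4 treats AFSA and EM, and Section 5 discusses the limits of the results. Appendix A develops the tools, and Appendix B holds the longer proofs.

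## 2 Near-Critical Values of the Likelihood

Let
$$f_t(x)=\nu(x)\exp\{tx-m\psi(t)\}$$
be one of two families:

- the binomial with $m$ trials and logit $t$, where $\psi(t)=\log(1+e^t)$;
- the normal $N(mt,m)$, where $\psi(t)=t^2/2$.

In both cases $p=\psi'(t)$ is the mean of $X/m$. Integrals over $x$ are sums in the binomial case. In the normal case $X/\sqrt m$ has unit variance, so our results also describe unit-variance mixtures with means in an interval of length proportional to $\sqrt m$.

Fix a compact interval $J$ of positive length and an integer $s\ge1$, and assume throughout that $m\ge 2s$. Let $\Theta_s$ consist of the parameters $\theta$ with atoms $t_1<\dots<t_s$ in $J$ and positive weights $\pi_1,\dots,\pi_s$ summing to one. The fitted density is $f_\theta=\sum_a\pi_af_{t_a}$.

The true density $f^*$ has parameter $\theta^*\in\Theta_{s_0}$, where $1\le s_0\le s$. Averages and probabilities over $\theta^*$ refer to the uniform distribution on $\Theta_{s_0}$. Unless stated otherwise, $C$ denotes a constant that depends only on the family, $s$ and $J$. Its value may change between occurrences.

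Maximizing the population likelihood means minimizing
$$K(\theta)=\int f^*\log(f^*/f_\theta).$$
By convexity, $K\le Cm$. Let $S=-\nabla K$ be the score and $\mathcal I$ the FIM, which is nonsingular on $\Theta_s$ by Lemma A.2. The length of the score is
$$\sigma(\theta)=\{S(\theta)^T\mathcal I^{-1}(\theta)S(\theta)\}^{1/2}.$$
We call $\theta$ *$\varepsilon$-critical* if $\sigma(\theta)\le\varepsilon$.

**Theorem 2.1.** *For each $\varepsilon\in(0,1]$ there is a measurable function $L_\varepsilon$ on $\Theta_{s_0}$, with average at most $m^C\log^s(4/\varepsilon)$, such that for every $\theta^*$*
$$\operatorname{Leb}\{K(\theta):\theta\in\Theta_s,\ \sigma(\theta)\le\varepsilon\}\le L_\varepsilon(\theta^*)\,\varepsilon^2 .$$

The order $\varepsilon^2$ is what a single nondegenerate critical point would contribute. The theorem says that all plateaus together contribute little more. The next result limits the range of $\varepsilon$ that matters.

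**Proposition 2.2.** *The following hold for all $\theta\in\Theta_s$ and $\theta^*\in\Theta_{s_0}$.*

(a) $\sigma(\theta)^2\ge e^{-m^C}K(\theta)$.

(b) *Suppose $s_0=s$, and put $\omega^*=\min_b\pi_b^*\prod_{a\ne b}(t_b^*-t_a^*)^2$. If $\sigma(\theta)\le\omega^*e^{-m^C}$, then $\sigma(\theta)^2\ge K(\theta)/2$.*

Used alone, part (a) gives only an exponential bound on the convergence time. Theorem 2.1 allows us to pay only for the logarithm of its constant.

## 3 Fisher Scoring Flow

As the step size tends to zero, Fisher scoring becomes the differential equation
$$\frac{d\theta}{d\tau}=\mathcal I^{-1}(\theta)S(\theta). \tag{3.1}$$
The time $\tau$ is the sum of the step sizes, so one undamped iteration corresponds to one unit of time. The flow does not depend on the parameterization, and along it $dK/d\tau=-\sigma^2$.

**Proposition 3.1.** *For every $\theta^*$ and every initial value in $\Theta_s$, the solution of (3.1) exists and remains in $\Theta_s$ for all $\tau\ge0$.*

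**Theorem 3.2.** *Consider the flow (3.1) in the setting of Section 2.*

(a) *Let $s_0\le s$ and $0<\eta\le1/2$. There is a measurable function $T(\theta^*)$, with average at most $m^C\log^{s+1}(1/\eta)$, such that from every initial value*
$$K(\theta(\tau))\le\eta\qquad\text{for all }\tau\ge T(\theta^*).$$

(b) *Let $s_0=s$ and $0<\delta\le1/2$. For all $\theta^*$ outside a set of probability at most $\delta$, every initial value, and all $\tau\geq0$,*
$$K(\theta(\tau))\le e^{-(\tau-T)/2},\qquad T=m^C\delta^{-1}\log^{s+1}(1/\delta).$$

*Proof of Theorem 3.2.* Since $0\le K\le Cm$, the flow spends time at most $Cm$ where $\sigma>1$.

Now consider the times at which $2^{-i-1}<\sigma\le2^{-i}$, for an integer $i\ge0$. At these times the monotone function $K$ lies in a set of measure at most $4^{-i}L_{2^{-i}}$, and it decreases at speed at least $4^{-i-1}$. Their total length is therefore at most $4L_{2^{-i}}$. So for $0<\varepsilon\le1$, the total time with $\sigma>\varepsilon$ is at most
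$$T_\varepsilon(\theta^*)=Cm+4\sum_{i\ge0:\ 2^{-i}>\varepsilon}L_{2^{-i}}(\theta^*).$$
This bound does not involve the initial value, and its average is at most $m^C\log^{s+1}(4/\varepsilon)$.

For (a), take $\varepsilon^2=\eta e^{-m^C}$. By Proposition 2.2(a), $\sigma>\varepsilon$ as long as $K>\eta$.

For (b), all true weights and all gaps between true atoms exceed $\delta/C$ with probability at least $1-\delta/2$. On this event $\omega^*\ge(\delta/C)^{2s-1}$. Take $\varepsilon=(\delta/C)^{2s-1}e^{-m^C}$. By Proposition 2.2(b), $dK/d\tau\le-K/2$ whenever $\sigma\le\varepsilon$. Hence
$$K(\theta(\tau))\le Cm\,e^{-(\tau-T_\varepsilon)/2}.$$
Markov's inequality gives the stated bound on $T_\varepsilon$ outside a further set of probability $\delta/2$. The factor $Cm$ is absorbed into $T$. □

Taking $\delta=m^{-2}$ and applying the Borel–Cantelli lemma gives the following large cluster statement.

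**Corollary 3.3.** *Let $s_0=s$. For almost every $\theta^*\in\Theta_s$ and all sufficiently large $m$, the flow (3.1) satisfies*
$$K(\theta(\tau))\le e^{-(\tau-m^C)/2}$$
*for every initial value in $\Theta_s$ and every $\tau\ge0$.*

## 4 Comparison with AFSA and EM

Let $w_a=\pi_af_{t_a}/f_\theta$ be the posterior probability of component $a$. A population EM step is
$$\pi_a^+=\int w_af^*,\qquad \pi_a^+p_a^+=\int \frac xm\,w_af^* .$$
Replacing $\mathcal I$ in (3.1) by the complete data FIM gives the AFSA flow (compare Theorem 3.5 of Raim et al., 2014):
$$\frac{d\pi_a}{d\tau}=\pi_a^+-\pi_a,\qquad \frac{dp_a}{d\tau}=\frac{\pi_a^+}{\pi_a}(p_a^+-p_a). \tag{4.1}$$

**Theorem 4.1.** *Let $s_0=s\ge3$, and fix any $\theta^*\in\Theta_s$. There are a nonempty open set $U\subset\Theta_s$ and a constant $c>0$, both independent of $m$, with the following property. For all sufficiently large $m$ and every initial value in $U$:*

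(a) *the AFSA flow has $K\ge cm$ at all times up to $e^{cm}$;*

(b) *population EM has $K\ge cm$ for its first $\lfloor e^{cm}\rfloor$ iterations.*

For almost every true mixture with $s\ge3$, the two scoring flows therefore differ exponentially in running time from the same initial values.

**Example 4.2.** Take three equally weighted binomials with $p^*=(0.2,0.3,0.8)$, and start with equal weights near $p=(0.25,0.8,0.8)$. One fitted component covers two true ones, while two fitted components share the third. Jin et al. (2016) used this arrangement with fixed weights.

Informally, the surplus component receives only an exponentially small signal from the poorly fitted region. The complete data FIM treats that component as separately observed, so AFSA responds with an exponentially small move. The exact FIM degenerates as the component becomes redundant, and its inverse amplifies the signal.

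## 5 Conclusions

Closeness of the exact and complete data information matrices at each fixed parameter does not make the two scoring methods comparable over a whole run. For the population flows studied here, exact scoring is globally polynomial for almost every true mixture, while AFSA and EM can be exponential once $s\ge3$.

The upper bound concerns continuous time. We have not bounded the step size needed to track the flow, so there is no conflict with the failures of undamped scoring reported by Raim et al. (2014). We also make no finite sample claim, since sampling error can hide the small signal described in Example 4.2. The exponent $C$ depends on $s$, and we do not know whether the exceptional set of true mixtures can be removed.

The guarantee for every initial value cannot extend to general multinomials. Suppose the truth is an equal mixture of two distinct trinomials that are exchanged by swapping the first two categories. If every fitted component starts with equal probabilities for those two categories, symmetry keeps it so. Whether a polynomial bound holds there from a random start is a natural next question.

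## A Preliminaries and Notation

Write $A\lesssim B$ if $A\le m^CB$, and $A\approx B$ if $A\lesssim B\lesssim A$. Since $m\ge2$, this notation absorbs constant factors. For a polynomial $Q$, let $|Q|$ be its largest absolute coefficient. For a measure $F$, write $F(\zeta)=\int\zeta\,dF$.

It is convenient to drop normalization. Let $\mathcal G_s$ be the set of positive measures with exactly $s$ atoms, all in $J$, and total mass in $[1,2]$. For $G\in\mathcal G_s$ and $G^*\in\mathcal G_{s_0}$, put $f_G=\int f_t\,dG$, $f^*=f_{G^*}$ and
$$K(G)=\int\{f^*\log(f^*/f_G)-f^*+f_G\}.$$

Fix $G=\sum_a\pi_a\delta_{t_a}$, and write $f=f_G$ and $\mathbf t=(t_1,\dots,t_s)$. Define
$$\langle g,h\rangle=\int \frac{gh}{f},\qquad N(t)=\|f_t\|,\qquad \phi_t=\frac{f_t}{N(t)},\qquad \kappa(t,u)=\langle\phi_t,\phi_u\rangle .$$
Then $0<\kappa\le1$ and $\kappa(t,t)=1$. A hat denotes multiplication of a measure by $N$, so that $f_F=\int\phi_t\,d\hat F$ and $\hat\pi_a=\pi_aN(t_a)$. The Cauchy–Schwarz inequality gives $N^2\ge1/2$. From $f\ge\pi_af_{t_a}$ we get $\hat\pi_a\le\sqrt{\pi_a}$.

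Let $\Pi$ be the orthogonal projection onto
$$\mathcal T_G=\operatorname{span}\{f_{t_a},\partial_tf_{t_a}:a\le s\}.$$
We decompose
$$f^*=f+v+r,\qquad v=\Pi(f^*-f),\qquad r=f^*-\Pi f^*,$$
and call $G$ *$\varepsilon$-critical* if $\|v\|\le\varepsilon$.

For probability measures, the tangent space of the normalized model is the orthogonal complement of $f$ in $\mathcal T_G$, and $f^*-f\perp f$. Thus $\sigma=\|v\|$, and (3.1) reads $df/d\tau=v$.

The function $Z(x)=\exp(|x/m|^{3/2})$ will absorb tail effects. It is bounded in the binomial case. In Appendix A and Lemma B.1, $c$ is any fixed positive number, and implied constants may depend on it.

**Lemma A.1.** *Let all nodes below lie in $J$.*

(a) $\int Z^c\phi_t\phi_u/f\lesssim\kappa(t,u)$.

(b) *For $1\le i\le2s$, $|\partial_t^i\log N|\lesssim1$ and $|\partial_t^i\phi_t|\lesssim Z\phi_t$. Also $\kappa\ge e^{-m^C}$.*

(c) *If $|t-u|\le c/m$, then $\phi_t\lesssim Z^c\phi_u$ and $\kappa(t,\cdot)\approx\kappa(u,\cdot)$.*

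(d) *Let $X_1,\dots,X_n$, with $n\le2s+1$, be independent with densities proportional to $\phi_{u_i}\phi_{w_i}/f$. With probability $\gtrsim1$, they lie in $[-Cm,Cm]$ and are pairwise at least $1$ apart.*

*Proof.* The function $f/\nu$ is a positive combination of the $e^{t_ax}$, so its logarithmic derivative in $x$ lies in $J$. Consider the law with density proportional to $\phi_t\phi_u/f$.

In the binomial case (a) is immediate. The mode has mass at least $1/(m+1)$, and neighboring masses have ratio $\approx1$. So some $2s+1$ consecutive integers each have mass $\gtrsim1$.

In the normal case the density has logarithmic derivative $-x/m+O(1)$. By likelihood ratio ordering, the law lies stochastically between $N(-Cm,m)$ and $N(Cm,m)$. This gives (a). It also shows that the density is $\gtrsim1$ at some point of size $O(m)$, and hence on an interval of length $4s+2$ around that point.

In either case, (d) follows by choosing the $X_i$ one after another.

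For (b), apply (a) to the bound $|\partial_t^if_t|\le C(m+|x|)^if_t\lesssim Zf_t$. This also gives $|\partial_t\log\kappa|\lesssim1$, and the lower bound on $\kappa$ follows from $\kappa(t,t)=1$. For (c), apply (a) to $f_t\le CZ^cf_u$. □

For lists $\mathbf u,\mathbf w\in J^n$, let $\Delta(\mathbf u)=\prod_{i<j}(u_j-u_i)$. Let $\phi[u_1,\dots,u_i]$ denote the divided difference of $t\mapsto\phi_t$, with repeated nodes allowed. Define
$$R(\mathbf u;\mathbf w)=\det\big(\langle\phi[u_1,\dots,u_i],\phi[w_1,\dots,w_j]\rangle\big)_{i,j\le n},\qquad M(\mathbf u;\mathbf w)=\max_{\varrho}\prod_i\kappa(u_i,w_{\varrho(i)}),$$
where $\varrho$ ranges over permutations. Thus $M$ is the value of the best matching between the lists. We have $M\le1$ and $M(\mathbf u;\mathbf u)=1$.

For distinct nodes, $R=\det(\kappa(u_i,w_j))/\{\Delta(\mathbf u)\Delta(\mathbf w)\}$, so $R$ does not depend on the order of either list. Commas denote concatenation of lists. For empty lists, $R$, $M$ and $\Delta$ equal $1$.

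**Lemma A.2.**

(a) *For $n\le2s+1$, $R(\mathbf u;\mathbf w)\approx M(\mathbf u;\mathbf w)$. The partial derivatives of $R$ of order at most $2s$ are $\lesssim M$ in absolute value.*

(b) *Let $\mathbf y\in J^n$ with $n\le2s$, and put $Y(t)=\prod_i(t-y_i)$. Let $\phi_t^\perp$ be the residual of $\phi_t$ after projection onto the span of the $\phi[y_1,\dots,y_i]$. Then*
$$\langle\phi_t^\perp,\phi_u\rangle=Y(t)Y(u)\,\frac{R(\mathbf y,t;\mathbf y,u)}{R(\mathbf y;\mathbf y)}, \tag{A.1}$$
$$\int Z^c|\phi_t^\perp|\,\phi_u/f\lesssim|Y(t)|\,M(\mathbf y,t;\mathbf y,u). \tag{A.2}$$

*Proof.* By continuity we may take the nodes to be distinct. The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that
$$\frac{\det(e^{u_ix_l})}{\Delta(\mathbf u)\Delta(\mathbf x)}=c_n\int_{U(n)}\exp\Big(\sum_{i,l}u_ix_l|U_{il}|^2\Big)\,dU,$$
where $dU$ is Haar measure on the unitary group and $c_n>0$.

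The matrix $(|U_{il}|^2)$ is doubly stochastic, so the exponent is largest at a permutation matrix. It stays within $C$ of that maximum on a neighborhood of Haar measure at least $C^{-1}(1+|\mathbf x|)^{-n^2}$. Put
$$\Phi(\mathbf u,\mathbf x)=\frac{\det(\phi_{u_i}(x_l))}{\Delta(\mathbf u)\Delta(\mathbf x)},\qquad \Psi(\mathbf u,\mathbf x)=\max_\varrho\prod_i\phi_{u_i}(x_{\varrho(i)}).$$
Since $\phi_t(x)=\nu(x)e^{tx}e^{-m\psi(t)}/N(t)$, the formula and Lemma A.1(b) give
$$(1+|\mathbf x|)^{-n^2}\Psi\lesssim\Phi,\qquad |\partial_{\mathbf u}^\alpha\Phi|\lesssim(1+|\mathbf x|)^{|\alpha|}\Psi\quad(0\le|\alpha|\le2s). \tag{A.3}$$

By the Cauchy–Binet formula,
$$R(\mathbf u;\mathbf w)=\frac1{n!}\int\Delta(\mathbf x)^2\,\Phi(\mathbf u,\mathbf x)\Phi(\mathbf w,\mathbf x)\prod_l\frac{dx_l}{f(x_l)} .$$
For the upper bounds in (a), bound each $\Psi$ by a sum over permutations and use Lemma A.1(a). For the lower bound, label the nodes so that $M=\prod_i\kappa(u_i,w_i)$, and keep the identity permutation in each $\Psi$. With $\mathbf X$ as in Lemma A.1(d),
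$$R\gtrsim M\cdot\mathrm E\{\Delta(\mathbf X)^2(1+|\mathbf X|)^{-2n^2}\}\gtrsim M .$$

Equation (A.1) is the Schur complement formula. For (A.2), put $\mathbf z=(\mathbf y,t)$ and $x_{n+1}=x$. The same formula and Cauchy–Binet give
$$\phi_t^\perp(x)\det(\kappa(y_i,y_j))=\frac1{n!}\int\det(\phi_{z_i}(x_l))_{i,l\le n+1}\,\det(\phi_{y_j}(x_l))_{j,l\le n}\prod_{l\le n}\frac{dx_l}{f(x_l)} .$$
Divide by $\Delta(\mathbf y)^2$, using $\Delta(\mathbf z)=Y(t)\Delta(\mathbf y)$ and $R(\mathbf y;\mathbf y)\gtrsim1$. Then apply (A.3), multiply by $Z^c\phi_u/f$, and integrate using Lemma A.1(a). □

A *functional on* $\mathbf z\in J^n$ is a map $\xi(\zeta)=\sum_{i\le n}\xi_i\,\zeta[z_1,\dots,z_i]$. Its coefficients are $\xi_i=\xi\big(\prod_{l<i}(t-z_l)\big)$. Every signed measure supported on $\mathbf z$ is such a functional. If nodes are doubled, first derivatives at those nodes are included as well.

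**Lemma A.3.** *Let $\xi$ be a functional on $\mathbf z\in J^n$, with $n\le2s$, and let $g=\xi(\phi)$.*

(a) $\|g\|\approx\max_i|\xi_i|$.

(b) *If the derivatives of $\zeta$ of orders $0,\dots,2s-1$ are bounded by $A$ at all points of $J$ within $1/m$ of a node, then $|\xi(\zeta)|\lesssim A\|g\|$.*

(c) $|g|\lesssim\|g\|Z^C\sum_i\phi_{z_i}$, *and* $\|Z^cg\|\lesssim\|g\|$.

*Proof.* Divided differences are averages of derivatives, up to factorials. So the Gram matrix of the $\phi[z_1,\dots,z_i]$ has entries $\lesssim1$. Its determinant is $R(\mathbf z;\mathbf z)\gtrsim1$, which proves (a).

For (b), multiply $\zeta$ by a smooth cutoff at scale $1/m$ that equals one near the nodes. This does not change $\xi(\zeta)$, and (a) applies. For (c), take $\zeta(t)=\phi_t(x)$ and use Lemma A.1. □

The last lemma converts near-criticality into a comparison between positive quantities. For $A\subset\{1,\dots,s\}$, write $\mathbf t_A=(t_a)_{a\in A}$.

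**Lemma A.4.** *Let $G$ be $\varepsilon$-critical, let $|A|=j\ge1$, and let $\mathbf u\in J^{j-1}$. Put*
$$\zeta(t)=M(\mathbf t_A;t,\mathbf u)\prod_i(t-u_i)^2,\qquad \mu=\max_{a\in A}M(\mathbf t_{A\setminus a};\mathbf u).$$
*Then $\hat G(\zeta)+\varepsilon\mu\approx\hat G^*(\zeta)+\varepsilon\mu$.*

*Proof.* Fix $a\in A$ and let $\mathbf y=(\mathbf t_A,\mathbf t_{A\setminus a})$. We first show that
$$M(\mathbf y;\mathbf u,\mathbf u,t)=M(\mathbf t_A;t,\mathbf u)\,M(\mathbf t_{A\setminus a};\mathbf u). \tag{A.4}$$
Combining two matchings proves "$\ge$". Conversely, take a matching on the left and identify the two copies of each repeated entry. The resulting bipartite multigraph has all degrees equal to two, except at $t_a$ and $t$. It therefore consists of even cycles and one path of odd length from $t_a$ to $t$. Coloring its edges alternately splits it into two matchings of the kinds on the right.

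Now set
$$\tilde\zeta(t)=\frac{R(\mathbf y;\mathbf u,\mathbf u,t)}{M(\mathbf t_{A\setminus a};\mathbf u)}\prod_i(t-u_i)^2 .$$
By Lemma A.2 and (A.4), $\tilde\zeta\approx\zeta$, and the derivatives of $\tilde\zeta$ of order at most $2s$ are $\lesssim\mu$.

By Newton's interpolation formula, $\prod_i(t-u_i)^2\,\phi[\mathbf u,\mathbf u,t]$ equals $\phi_t$ minus a combination of the preceding divided differences. Expanding the determinant along its last column therefore gives $\tilde\zeta(t)=\langle g,\phi_t\rangle$, where $g=\xi(\phi)\in\mathcal T_G$ for a functional $\xi$ on $\mathbf y$.

Lemma A.3 gives $\|g\|^2=\xi(\tilde\zeta)\lesssim\mu\|g\|$. Finally,
$$|(\hat G^*-\hat G)(\tilde\zeta)|=|\langle g,v\rangle|\lesssim\varepsilon\mu. \qquad\square$$

## B Additional Proofs

We prove Theorem 2.1 with a finite net that does not depend on the truth. Lemma B.1 transfers near-criticality to a net point, and Lemma B.2 bounds the chance that a given net point is near-critical.

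Partition $J$ into at most $Cm$ intervals of length at most $1/m$. Classify a weight $\pi_a>e^{-m^3}$ by $\lfloor\log\pi_a\rfloor$, and put all smaller weights in one class. Two members of $\mathcal G_s$ lie in the same *cell* if their corresponding atoms share an interval and their corresponding weights share a class. The number of cells is $\lesssim1$.

If $G$ and $G^\circ$ lie in the same cell, then
$$f_G\lesssim Z^Cf_{G^\circ}. \tag{B.1}$$
For weights above $e^{-m^3}$, compare corresponding terms. For a smaller weight, compare with the heaviest component of $G^\circ$, using $C(m+|x|)\le m^3+C'(1+|x/m|)^{3/2}$. By (B.1) and Lemma A.3(c), the norms defined by $G$ and $G^\circ$ are $\approx$ each other on all the functions $g$ of Lemma A.3.

**Lemma B.1.** *Suppose that $G$ and $G^\circ$ lie in the same cell, that $G$ is $\varepsilon$-critical, and that $\|f_{G^\circ}-f_G\|\le\varepsilon$. Then $G^\circ$ is $m^C\varepsilon$-critical, and $|K(G^\circ)-K(G)|\lesssim\varepsilon^2$.*

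*Proof.* All norms and hats refer to $G$. Write $f^\circ=f_{G^\circ}$ and $h=f^\circ-f$. Let $P(t)=\prod_a(t-t_a)$ and $\mathbf y=(\mathbf t,\mathbf t)$. Derivative bounds below refer to orders $0,\dots,2s-1$.

**Step (i): the residual near an atom.** Put
$$d_a=\int P(t)^2M(\mathbf y,t;\mathbf y,t_a)\,d\hat G^*(t).$$
By Lemmas A.1(c) and A.2, $D(u):=\langle r,\phi_u\rangle$ has the form $P(u)^2d(u)$. Here $d\ge0$, and the derivatives of $d$ are $\lesssim d_a$ within $c/m$ of $t_a$. By (A.2), also
$$\int Z^c|r|\,\phi_{t_a}/f\lesssim d_a. \tag{B.2}$$
We claim that
$$d_a\lesssim\hat\pi_aP'(t_a)^2+\varepsilon. \tag{B.3}$$

Represent a matching from $(\mathbf y,t)$ to $(\mathbf y,t_a)$ by arrows on the vertices $t,t_1,\dots,t_s$. The vertex $t$ has one excess outgoing arrow, $t_a$ has one excess incoming arrow, and the others are balanced. So there is a simple directed path from $t$ to $t_a$.

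Keep this path and match every remaining atom to itself. Since $\kappa\le1$ and $\kappa(u,u)=1$, this shows that
$$M(\mathbf y,t;\mathbf y,t_a)\le M(\mathbf t;t,\mathbf t_{-a}),$$
where $\mathbf t_{-a}$ omits $t_a$. Apply Lemma A.4 with $A=\{1,\dots,s\}$ and $\mathbf u=\mathbf t_{-a}$. Then $d_a\le C\hat G^*(\zeta)$, $\hat G(\zeta)=\hat\pi_aP'(t_a)^2$ and $\mu=1$. This proves (B.3).

**Step (ii): moving the atoms.** Group the atoms of $G$ into blocks by joining consecutive atoms that are at most $3/m$ apart. Give $G^\circ$ the corresponding blocks. For each block $\beta$, choose a smooth cutoff $\chi_\beta\ge0$ with derivatives $\lesssim1$. It should equal one near the atoms of both measures in that block, vanish near all their other atoms, and be supported within $2/m$ of the convex hull of the block.

Let $P_\beta=\prod_{a\in\beta}(t-t_a)$, define $P_\beta^\circ$ likewise, and put
$$\omega_\beta=\min_{a\in\beta}\hat\pi_aP_\beta'(t_a)^2.$$
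By Step (i), $\chi_\beta D=q_\beta P_\beta^2$, where $q_\beta$ has derivatives $\lesssim\omega_\beta+\varepsilon$.

For $a\in\beta$, Lemma A.3 gives
$$\big|\hat\pi_aP_\beta'(t_a)P_\beta^\circ(t_a)\big|=\Big|(\hat G-\hat G^\circ)\Big(\chi_\beta P_\beta^\circ\frac{P_\beta}{t-t_a}\Big)\Big|\lesssim\varepsilon .$$
By Lagrange interpolation,
$$P_\beta^\circ-P_\beta=\sum_{a\in\beta}\frac{P_\beta^\circ(t_a)}{P_\beta'(t_a)}\,\frac{P_\beta}{t-t_a}.$$
Hence $|P_\beta^\circ-P_\beta|\lesssim\min(1,\varepsilon/\omega_\beta)$, and so
$$(\omega_\beta+\varepsilon)\,|P_\beta^\circ-P_\beta|\lesssim\varepsilon. \tag{B.4}$$

Let $g=\xi(\phi)\in\mathcal T_{G^\circ}$. The functional $\xi$ annihilates every function with double zeros at all atoms of $G^\circ$. Therefore
$$|\langle r,g\rangle|=|\xi(D)|=\Big|\sum_\beta\xi\big(q_\beta\{P_\beta^2-(P_\beta^\circ)^2\}\big)\Big|\lesssim\varepsilon\|g\|. \tag{B.5}$$
Next,
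$$\hat G^\circ(\chi_\beta P_\beta^2)=(\hat G^\circ-\hat G)\big(\chi_\beta P_\beta(P_\beta-P_\beta^\circ)\big)\lesssim\varepsilon\,|P_\beta-P_\beta^\circ|.$$
Since $r\perp f$, this and (B.4) give
$$0\le\langle r,h\rangle=\hat G^\circ(D)\lesssim\varepsilon^2. \tag{B.6}$$

**Step (iii): changing the inner product.** We claim that for every $a$,
$$\int Z^c|rh|\,\phi_{t_a}/f^2\lesssim\varepsilon .$$
If $\hat\pi_a\le\varepsilon$, use $|h|\lesssim Z^Cf$ together with (B.2) and (B.3).

If $\hat\pi_a>\varepsilon$, use instead $|h|\lesssim\varepsilon Z^C\sum_b\phi_{t_b}$, which follows from Lemmas A.3(c) and A.1(c). For each $b$, rename $a,b$ as $a',b'$ so that $\hat\pi_{a'}\ge\hat\pi_{b'}$. Then $\hat\pi_{a'}>\varepsilon$ and $\phi_{t_{a'}}/f\le1/\hat\pi_{a'}$. By (B.2) and (B.3), the term indexed by $b$ is
$$\lesssim\varepsilon\,(\hat\pi_{b'}+\varepsilon)/\hat\pi_{a'}\le2\varepsilon .$$
This proves the claim. Another use of Lemma A.3(c) gives
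$$\int Z^c|rhg|/f^2\lesssim\varepsilon\|g\|\qquad\text{for }g\in\mathcal T_{G^\circ}\text{ and for }g=h. \tag{B.7}$$

**Step (iv): conclusion.** For $g\in\mathcal T_{G^\circ}$,
$$\int\frac{(f^*-f^\circ)g}{f^\circ}=\int\frac{(v-h)g}{f^\circ}+\langle r,g\rangle-\int\frac{rhg}{ff^\circ}.$$
The first term is $\lesssim\|v-h\|\,\|Z^Cg\|\lesssim\varepsilon\|g\|$. The other two obey the same bound by (B.5) and (B.7). So $G^\circ$ is $m^C\varepsilon$-critical.

Finally, $|\log(1+y)-y|\le y^2/(1+y)$ for $y>-1$. Hence
$$|K(G)-K(G^\circ)|\le|\langle v+r,h\rangle|+\int\frac{(f+|v|+|r|)h^2}{ff^\circ}.$$
The inner product is $\lesssim\varepsilon^2$ by (B.6). In the integral, the term with $f$ is $\lesssim\|h\|^2$. The term with $|v|$ is $\lesssim\|v\|\|h\|$, because $|h|\lesssim Z^Cf^\circ$. The term with $|r|$ is $\lesssim\varepsilon^2$ by (B.7). □

Define
$$V_\varepsilon(G)=\max_{A\subset\{1,\dots,s\}}\Delta(\mathbf t_A)^2\prod_{a\in A}\frac{\hat\pi_a}{\varepsilon}.$$
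The empty set contributes $1$. Give $\mathcal G_{s_0}$ Lebesgue measure in the weights and the ordered atoms.

**Lemma B.2.** *For fixed $G\in\mathcal G_s$, the set of $G^*\in\mathcal G_{s_0}$ for which $G$ is $\varepsilon$-critical has measure $\lesssim V_\varepsilon(G)^{-2}$.*

*Proof.* Write $V=V_\varepsilon(G)$, and suppose that $G$ is $\varepsilon$-critical for $G^*$. Let $\mathbf u$ be a list of $|A|$ entries, each an atom of $\hat G$ or of $\hat G^*$ carrying its weight $\hat\pi(u_i)$. Put
$$W(A,\mathbf u)=\Delta(\mathbf u)^2M(\mathbf t_A;\mathbf u)\prod_i\frac{\hat\pi(u_i)}{\varepsilon}.$$
For a maximizing set $A$, we have $W(A,\mathbf t_A)=V$.

Suppose an entry of $\mathbf u$ comes from $\hat G$, and let $\mathbf u'$ list the others. Apply Lemma A.4 to $A$ and $\mathbf u'$, keeping only that entry's contribution to $\hat G(\zeta)$. This gives
$$W(A,\mathbf u)\lesssim\max_bW\big(A,(t_b^*,\mathbf u')\big)+\max_{a\in A}W(A\setminus a,\mathbf u').$$
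So each fitted atom can be replaced by a true atom, or deleted, at a polynomial cost. After at most $s$ such steps we obtain index sets $A,B$, of a common size $j$, with
$$W(A,\mathbf t_B^*)\gtrsim V. \tag{B.8}$$
The entries of $\mathbf t_B^*$ are distinct because $W>0$. If $j=0$, then $V\lesssim1$ and the lemma is trivial.

Fix $A,B$ with $j\ge1$, and fix the true weights and atoms outside $B$. Let $\mathbf y=(\mathbf t_A,\mathbf t_A)$, and consider the map
$$\Gamma:(\pi_b^*,t_b^*)_{b\in B}\longmapsto\big(\langle f^*-f,\phi[y_1,\dots,y_i]\rangle\big)_{i\le2j}.$$
It has three properties.

1. It is injective. Two preimages of one point differ by a functional on some list $\mathbf z$ of $2j$ nodes, and $R(\mathbf y;\mathbf z)>0$ forces that functional to vanish.
2. If $G$ is $\varepsilon$-critical, then $|\Gamma|\lesssim\varepsilon$.
3. Its absolute Jacobian is
$$\Delta(\mathbf t_B^*)^4\,R(\mathbf y;\mathbf t_B^*,\mathbf t_B^*)\prod_{b\in B}\pi_b^*N(t_b^*)^2\gtrsim\varepsilon^{2j}\,W(A,\mathbf t_B^*)^2 .$$
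This uses Lemma A.2(a), the bound $M(\mathbf y;\mathbf t_B^*,\mathbf t_B^*)\ge M(\mathbf t_A;\mathbf t_B^*)^2$, and $\pi_b^*\le2$.

By a change of variables, the set on which $G$ is $\varepsilon$-critical and (B.8) holds has $2j$-dimensional measure $\lesssim\varepsilon^{2j}/(\varepsilon^{2j}V^2)=V^{-2}$. Integrate over the remaining coordinates and sum over $A,B$. □

*Proof of Theorem 2.1.* Let $0<\varepsilon\le2$. In each nonempty cell fix a reference member, with norm function $\bar N$. For $G$ in that cell, write $\bar G=\bar N\cdot G$. Its weights satisfy $\bar\pi_a\approx\hat\pi_a$.

Order the atoms of $G$ greedily. Start with $Q_0=1$, and for $i=0,\dots,s-1$ let
$$\lambda_i=\max_a\bar\pi_aQ_i(t_a)^2,\qquad Q_{i+1}(t)=(t-t_{a_i})Q_i(t),$$
where $a_i$ attains the maximum. Then $\lambda_0\lesssim1$ and $\lambda_{i+1}\le C\lambda_i$. For $A=\{a_0,\dots,a_{j-1}\}$,
$$\prod_{i<j}\lambda_i=\Delta(\mathbf t_A)^2\prod_{a\in A}\bar\pi_a .$$

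Let $\ell_i$ be the least power of two that is at least $\max(1,\lambda_i/\varepsilon)$, and call $(\ell_0,\dots,\ell_{s-1})$ the *type* of $G$. There are $\lesssim\log^s(4/\varepsilon)$ types. Take $j-1$ to be the last index with $\lambda_{j-1}>\varepsilon$, or take $j=0$ if there is none. The last display then gives
$$V_\varepsilon(G)\gtrsim\prod_i\ell_i. \tag{B.9}$$

We claim that the measures of a given cell and type can be split into at most $C\prod_i\ell_i^2$ pieces, on each of which every moment $\bar G(t^n)$ with $0\le n<2s$ varies by at most $\varepsilon$.

Suppose this has been done for the moments of order below $n$, where $n\in\{2i,2i+1\}$. Let $G,G'$ lie in one piece, and use the polynomial $Q_i$ of $G$ to form
$$Q(t)=Q_i(t)^2(t-\min J)^{n-2i}.$$
This polynomial is monic of degree $n$, is nonnegative on $J$, and has bounded coefficients. Thus
$$(\bar G-\bar G')(t^n)\le(\bar G-\bar G')(Q)+C\varepsilon\le\bar G(Q)+C\varepsilon\le C\ell_i\varepsilon .$$
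The same holds with $G$ and $G'$ exchanged. So splitting each piece into $C\ell_i$ parts controls the $n$th moment, and the claim follows by induction.

Choose one representative from each nonempty piece. By Lemma A.3(a), every $G$ and its representative $G^\circ$ satisfy $\|f_{G^\circ}-f_G\|\lesssim\varepsilon$. Apply Lemma B.1 with $\varepsilon$ enlarged by a power of $m$. For a suitable constant $C_1$, if $G$ is $\varepsilon$-critical then $G^\circ$ is $m^{C_1}\varepsilon$-critical and $|K(G)-K(G^\circ)|\lesssim\varepsilon^2$.

Let $n_\varepsilon(G^*)$ count the representatives that are $m^{C_1}\varepsilon$-critical for $G^*$. The values of $K$ at $\varepsilon$-critical members of $\mathcal G_s$ then occupy a set of measure $\lesssim n_\varepsilon(G^*)\,\varepsilon^2$. By Lemma B.2 and (B.9),
$$\int_{\mathcal G_{s_0}}n_\varepsilon\lesssim\sum_{\text{cells, types}}\Big(\prod_i\ell_i^2\Big)\Big(\prod_i\ell_i\Big)^{-2}\lesssim\log^s(4/\varepsilon).$$

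It remains to restore normalization. Multiplying both $G$ and $G^*$ by $\alpha\in[1,2]$ multiplies $K$ and $\|v\|^2$ by $\alpha$. So for a probability measure $G^*$ and $\varepsilon\le1$, we may take
$$L_\varepsilon(\theta^*)=m^C\int_1^2n_{2\varepsilon}(\alpha G^*)\,d\alpha .$$
The map $(\alpha,\theta^*)\mapsto\alpha G^*$ has Jacobian $\alpha^{s_0-1}\ge1$, so $L_\varepsilon$ has the stated average. □

*Proof of Proposition 2.2.* Write $f^*-f=\xi(\phi)$, where $\xi=\hat G^*-\hat G$ is a functional on a list $\mathbf z$ of $2s$ nodes, padded if necessary. Let $\mathbf y=(\mathbf t,\mathbf t)$.

The matrix that defines $R(\mathbf y;\mathbf z)$ has entries $\lesssim1$. Its determinant is at least $e^{-m^C}$, by Lemmas A.1(b) and A.2(a). It maps $(\xi_j)$ to the vector of inner products $\langle\phi[y_1,\dots,y_i],v\rangle$, which has length $\lesssim\|v\|$. Hence
$$\|f^*-f\|\le e^{m^C}\|v\|. \tag{B.10}$$
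Since $K\le\|f^*-f\|^2$, this proves (a).

For (b), let $P$ and $P^*$ be the monic polynomials whose roots are the atoms of $G$ and $G^*$. Applying Lemma A.3 to $PP^*/(t-t_b^*)$ gives
$$|\hat\pi_b^*\,P(t_b^*)\,P^{*\prime}(t_b^*)|\lesssim\|f^*-f\|.$$
Lagrange interpolation then gives $|P-P^*|\lesssim\|f^*-f\|/\omega^*$. By (A.1), $\|\phi_t-\Pi\phi_t\|\lesssim P(t)^2$. Therefore
$$\|r\|\lesssim\hat G^*(P^2)=\xi\big(P(P-P^*)\big)\lesssim\|f^*-f\|^2/\omega^* .$$
If $\|v\|\le\omega^*e^{-m^C}$ with $C$ large enough, (B.10) now gives $\|r\|^2\le\|f^*-f\|^2/2$. Thus $\|v\|^2\ge\|f^*-f\|^2/2\ge K/2$. □

*Proof of Proposition 3.1.* Here $m$ is fixed, and $C_m$ denotes a constant that may depend on it. The vector field is smooth wherever the weights are positive and the atoms are distinct. Formula (A.1), with $R>0$, holds for all real nodes, since $J$ may be enlarged.

*The atoms remain in $J$.* Let $\mathbf y$ list $t_s$ once and every other atom twice. Let $g$ be the residual of $\partial_t\phi_{t_s}$ after projection onto the corresponding span. Then $g\in\mathcal T_G$ and $g\perp f$, so
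$$\langle f^*,g\rangle=\langle v,g\rangle=\hat\pi_s\|g\|^2\,\frac{dt_s}{d\tau}.$$
Differentiating (A.1) at $t=t_s$ shows that $\langle g,\phi_u\rangle$ has the sign of $(u-t_s)\prod_{a<s}(u-t_a)^2$. Hence $dt_s/d\tau\le0$ whenever $t_s\ge\max J$. The argument for $t_1$ is symmetric. This completes the proof if $s=1$.

*No weight or gap reaches zero in finite time.* For $s\ge2$, let
$$\lambda(\tau)=\min_H\|f-f_H\|^2,$$
where $H$ ranges over nonnegative measures on $J$ with at most $s-1$ atoms. Comparison with $H=0$ shows that we may restrict to total mass at most $2$. So the minimum is attained, and $\lambda$ is locally Lipschitz. It is positive by Lemma A.3, and it tends to zero if a weight or a gap does.

Let $H$ be a minimizer and put $h=f-f_H$. Let $\mathbf y$ list the interior atoms of $H$ twice and its endpoint atoms once. The first-order conditions say that $h$ is the residual of $f$ after projection onto the corresponding span. The polynomial $Y$ has constant sign on $J$, so (A.1) gives $\langle h,f_u\rangle\ge0$ for $u\in J$. Likewise $\langle r,f_u\rangle\ge0$. Using $r\perp f$ and $h\perp f_H$,
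$$\langle h,v\rangle=\langle h,f^*\rangle+\langle f_H,r\rangle-\|h\|^2\ge-\lambda .$$

At a point of differentiability, $d\lambda/d\tau$ may be computed with $H$ held fixed. Hence
$$\frac{d\lambda}{d\tau}=2\langle h,v\rangle-\int\frac{h^2v}{f^2}\ge-C_m\lambda .$$
To bound the integral, apply Lemma A.3(c) to $h$ and $v$. Then use $f\ge f_{t_a}/s$ for the heaviest component, which gives $\|v\|\le C_m$ and $\int Z^Cf_tf_uf_w/f^2\le C_m$.

Thus $\lambda(\tau)\ge\lambda(0)e^{-C_m\tau}$, and the solution stays in a compact subset of $\Theta_s$ on bounded time intervals. □

For Theorem 4.1 we need to know how EM moves two components that share one true component.

**Lemma B.3.** *Fit $f=\pi_1f_{t_1}+\pi_2f_{t_2}$, with $t_1\le t_2$, to the single density $f_u$. Define $\bar t$ by $\psi'(\bar t)=\pi_1p_1+\pi_2p_2$. Then the EM means satisfy*
$$p_1-|u-\bar t|\le p_1^+\le p_2^+\le p_2+|u-\bar t| .$$

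*Proof.* The number $p_a^+$ is the mean of $X/m$ under the density proportional to $f_uf_{t_a}/f$. These two densities are exponential tilts of each other, so $p_1^+\le p_2^+$.

Each of them is log-concave relative to every $f_t$. Choose $t$ to match its mean. The difference from $f_t$ then has sign pattern $-,+,-$, so the variance is at most $m\psi''(t)\le m$. Since $\partial p_a^+/\partial u$ is this variance divided by $m$, it suffices to treat $u=\bar t$.

Let $\rho(t)=\int f_tf_u/f$. The function $f_u/f$ is log-concave, so $\rho$ is unimodal by the variation diminishing property of exponential families (Karlin, 1968). Moreover,
$$\pi_a^+=\pi_a\rho(t_a),\qquad \rho'(t_a)=m\rho(t_a)(p_a^+-p_a).$$
If $p_2^+>p_2$, then $\rho$ is nondecreasing up to $t_2$. This gives $p_1^+\ge p_1$ and $\pi_2^+\ge\pi_2$. Therefore
$$\psi'(u)=\sum_a\pi_a^+p_a^+>\sum_a\pi_ap_a=\psi'(\bar t),$$
a contradiction. The bound for $p_1^+$ is symmetric. □

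*Proof of Theorem 4.1.* In this proof, constants may depend on $\theta^*$.

**Step (i): the configuration.** Let $d(p,q)$ be the Kullback–Leibler divergence for one trial. Merging two true components at their weighted mean $q$ has cost $\sum\pi_b^*d(p_b^*,q)$, summed over the pair. Choose the cheapest merger. This leaves $s-1$ groups, with total weights $\Pi_j^*$ and means $q_j$.

Every true component is strictly closer, in $d$, to its own group mean than to any other. Indeed, suppose a merged component $b$ had $d(p_b^*,p_{b'}^*)\le d(p_b^*,q)$ for an unmerged $b'$. Merging $b$ and $b'$ would then cost at most $\pi_b^*d(p_b^*,q)$, which is less than the minimum. In particular, $q$ differs from every unmerged mean.

Since $s\ge3$, some group is a singleton. Assign two fitted components to that group and one to each other group. Label the two as $1,2$, with $p_1\le p_2$. Let $\mathcal R$ be the region in which every fitted mean is within $\gamma$ of its group mean, and every fitted group weight $\Pi_j$ is at least $\frac12\min\{1/(2s),\min_b\pi_b^*\}$. Let $U\subset\Theta_s$ be defined by weights above $1/(2s)$ and means within $\gamma'$ of the group means. We choose $\gamma$ small, and then $\gamma'$ much smaller.

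**Step (ii): one EM step in $\mathcal R$.** Fix a true component $b$. Let $a'$ be the heaviest fitted component in its group, and let $a$ belong to another group. For $0<\alpha<1$, we have $w_a\le C(f_{t_a}/f_{t_{a'}})^\alpha$. The expectation of this power under $f_{t_b^*}$ is
$$\exp\big(m\big[\alpha\{d(p_b^*,p_{a'})-d(p_b^*,p_a)\}+O(\alpha^2)\big]\big).$$
So the expected posterior mass of the wrong groups is at most $Ce^{-c_0m}$, with $c_0>0$ independent of small $\gamma$.

For $a=1,2$, write $w_a=w_a^0(w_1+w_2)$, where $w_a^0$ is the posterior within the pair. The ratio of $w_a^0$ to $\pi_a/(\pi_1+\pi_2)$ lies between $e^{-C\gamma(m+|x|)}$ and $e^{C\gamma(m+|x|)}$.

By Cauchy–Schwarz, ignoring the other groups changes $\pi_a^+$ and $\pi_a^+p_a^+$ by at most $C\pi_ae^{C\gamma m-c_0m/2}$. By Jensen's inequality, the main term of $\pi_a^+$ is at least $C^{-1}\pi_ae^{-C\gamma m}$.

Choose $\gamma$ small enough, and put $\eta=e^{-c_0m/4}$. Then, throughout $\mathcal R$,
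$$\Pi_j^+=\Pi_j^*+O(\eta),\qquad \sum_{a\in\text{group }j}\pi_a^+p_a^+=\Pi_j^*q_j+O(\eta). \tag{B.11}$$
Let $z_j$ be the fitted mean of group $j$ minus $q_j$, and let $z$ be this error for the pair. Lemma B.3 gives
$$p_1^+\ge p_1-C(|z|+\eta),\qquad p_2^+\le p_2+C(|z|+\eta). \tag{B.12}$$
The order $p_1\le p_2$ is preserved: by exponential tilting for EM, and by uniqueness of solutions for (4.1).

**Step (iii): EM.** Initially $|z_j|\le\gamma'$. By (B.11), $z_j=O(\eta)$ after each step taken from $\mathcal R$, and the group weights remain admissible. By (B.12), in $g$ steps the members of the pair move outward by at most $C(\gamma'+g\eta)$. So the iterates remain in $\mathcal R$ for $g\le c/\eta$, provided that $\gamma'$ and $c$ are small.

**Step (iv): AFSA.** Equation (4.1) implies $d(\pi_ap_a)/d\tau=\pi_a^+p_a^+-\pi_ap_a$. By (B.11), while the flow is in $\mathcal R$,
$$\frac{d\Pi_j}{d\tau}=\Pi_j^*-\Pi_j+O(\eta),\qquad \frac{d(\Pi_jz_j)}{d\tau}=-\Pi_jz_j+O(\eta).$$
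Thus the group weights remain admissible, and $|z_j|\le C(\gamma'e^{-\tau}+\eta)$.

Put $\rho_a=\pi_a^+/\pi_a=1+d\log\pi_a/d\tau$. Then $\rho_a\geq0$ and $\int_0^\tau\rho_a\le\tau+\log(2s)$. Integration by parts gives $\int_0^\tau\rho_a(u)e^{-u}du\le1+\log(2s)$. By (4.1) and (B.12), the members of the pair move outward by at most
$$C\int_0^\tau\rho_a(u)\,(\gamma'e^{-u}+\eta)\,du\le C\{\gamma'+(1+\tau)\eta\}.$$
So the flow also remains in $\mathcal R$ for $\tau\le c/\eta$.

**Step (v): the likelihood in $\mathcal R$.** Let $b$ be one of the merged true components. For small $\gamma$, some fixed interval around $p_b^*$ is at positive distance from all fitted means, uniformly on $\mathcal R$. For large $m$, the event that $X/m$ lies in this interval has true probability at least $\pi_b^*/2$. Its fitted probability is at most $2e^{-c_1m}$ for some $c_1>0$. The data processing inequality gives $K\ge cm$ throughout $\mathcal R$. Decreasing $c$ completes the proof. □
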